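# Non-negative matrix underapproximation can stall for arbitrarily many steps on images with a fixed number of materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix underapproximation (NMU) extracts rank-one factors one at a time while keeping the residual non-negative. If each pixel of a hyperspectral image contains a single material, globally optimal steps reduce the residual at a geometric rate that depends only on the number of materials. We prove that no such guarantee, at any rate, holds for mixed pixels. For every ε > 0 there is a number r such that, for every k, some noiseless image with r materials retains a fraction 1 − ε of its norm after k globally optimal steps. This holds for both the ℓ2-norm and the ℓ1-norm, however ties are broken. Every material has a pure pixel, and no pixel contains more than two materials. The result concerns the worst case: r is large, and the dimensions of the image grow with k.

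## 1 Introduction

In the linear mixing model, a hyperspectral image with $m$ pixels and $n$ bands is a matrix $M=UV^T$. The $r$ columns of $V\ge0$ are the signatures of the materials, and the rows of $U\ge0$ are their abundances. Non-negative matrix factorization [1] estimates all $r$ terms together. NMU [2] computes one term at a time, in the manner of principal component analysis. Starting from $R_0=M$, it sets

$$R_k=R_{k-1}-x_ky_k^T,\qquad (x_k,y_k)\in\operatorname*{argmin}_{x,y\ge0,\ xy^T\le R_{k-1}}\|R_{k-1}-xy^T\|_p, \tag{1}$$

where $\|\cdot\|_p$ is the entrywise norm and $p\in\{1,2\}$.

Gillis and Plemmons [3] analyzed this recursion in the ideal case of one material per pixel. For the nonideal case, they gave experiments and a heuristic argument, and left theoretical guarantees open. Later variants add sparsity and spatial priors [4, 5], and a related downdating method has been analyzed on specific data models [6].

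A basic guarantee to ask for is that NMU reduces the dimension. Does it approximate an image with $r$ materials in a number of steps that depends only on $r$ and on the accuracy? There are three reasons to expect so:

1. Each true term is feasible at the first step, which therefore removes at least a fraction $r^{-p}$ of $\|M\|_p^p$.
2. With pure pixels, the factorization can be found in polynomial time [7], even by a recursion with $r$ steps [8].
3. Unconstrained greedy approximation [9] and corrective greedy methods over cones [10] have convergence rates that do not involve the ambient dimension.

In this paper, we show that the answer is no. The number of steps is not bounded by any function of $r$, even if each of the NP-hard problems in Eq. (1) is solved exactly and only 1% of the norm has to be removed.

The result is stated in Sec. 2. In Sec. 3, we split a constant matrix into small pieces and a remainder that dominates no large rank-one matrix. In Sec. 4, we design auxiliary rows and columns that force the removal of these pieces. In Sec. 5, we assemble them into a matrix of bounded rank and follow every possible run of NMU.

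Several tools are borrowed. We use the forbidden intersection theorem of Frankl and Rödl [11, 12] and positive Bernstein expansions (see Ref. 13). Squared inner products as low-rank matrices without large rectangles, and their shifts by constants, come from work on extended formulations [14, 15]. The storage of a bit string in a Cantor-type real number follows Siegelmann and Sontag [16].

### 1.1 Notation

The entry of $A$ in row $s$ and column $t$ is $A(s,t)$. Apart from products written with a transpose, all matrix products are entrywise. Scalars also denote constant matrices. Logarithms are in base two, and $c,C$ are positive absolute constants that may change from line to line.

A *factor* is a non-negative matrix of rank at most one. Rows and columns may carry positive rational weights $\mu$. For $0\le Z\le R$, put

$$\operatorname{mass}(Z)=\sum_{s,t}\mu(s)\mu(t)Z(s,t),\qquad \operatorname{gain}(Z)=\operatorname{mass}\big(R^p-(R-Z)^p\big),$$

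and $\|R\|_p^p=\operatorname{mass}(R^p)$. A step of NMU subtracts a factor $Z\le R$ of maximum gain. The gain is strictly increasing and concave in each entry of $Z$. If $R\le1$, it is at most twice the mass.

Given $y\neq0$, the optimal $x$ is $x(s)=\min_{y(t)>0}R(s,t)/y(t)$. Equal rows therefore remain equal, and so do equal columns. Hence weights can be removed by replicating rows and columns.

## 2 NMU

### 2.1 The Ideal Case

**Proposition 1.** *If $M\ge0$ has at most $r$ distinct rows, then $\|R_k\|_p^p\le(1-1/r)^k\|M\|_p^p$.*

*Proof.* Each residual has at most $r$ classes of equal rows. Removing one class entirely is feasible, and some class carries a fraction $1/r$ of $\|R_k\|_p^p$. ∎

This covers images with one material per pixel. It also shows that $R_k\to0$ for each fixed matrix, at a rate that depends on its size.

### 2.2 The Nonideal Case

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is an integer $r$ with the following property. For every $k$ there are integers $m,n$ and a matrix $M=UV^T$ such that*

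1. *$U\in\mathbb R_+^{m\times r}$ contains the $r\times r$ identity matrix, and its rows sum to one;*
2. *each row of $U$ has at most two nonzero entries, one of which is at least $1-\varepsilon$;*
3. *$V\in\mathbb R_+^{n\times r}$ is positive and has rank $r$;*
4. *for $p=1$ and for $p=2$, every run of Eq. (1) satisfies $\|R_k\|_p\ge(1-\varepsilon)\|M\|_p$.*

Almost all of the norm of $M$ will lie in a nearly constant *main block*. Light auxiliary rows and columns act as programs that NMU is forced to execute. These programs remove little from the main block, but they create so many zeros that its factors always remain smaller than the next programmed step.

The difficulty is to keep $r$ independent of $k$. Only the first program is visible in $M$. The others are stored in the digits of one real number per row and per column, and each generation of programs decodes and installs the next.

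## 3 Dismantling a Constant Matrix

### 3.1 Hitting Sets and Positive Polynomials

A subset of $\Omega\times\Omega$ is *$\eta$-hitting* if it meets every rectangle whose two sides have density greater than $\eta$.

Let $\mathcal C\subseteq\Omega'\times\Omega$, and let $\mathcal C'$ be the set of points of $\Omega'$ over which $\mathcal C$ has density greater than $\eta$. Then

$$\operatorname{dens}\mathcal C\le\operatorname{dens}\mathcal C'+\eta. \tag{2}$$

It follows that the product of an $\eta$-hitting set and an $\eta'$-hitting set is $(\eta+\eta')$-hitting.

We use the Frankl–Rödl theorem in the following form [11, Theorem 1.5; see also Ref. 12]. There is $c_0>0$ such that, for integers $n/5\le l\le2n/5$, the set of pairs $\alpha,\beta\in\{0,1\}^n$ with $\alpha^T\beta=l$ is $2^{-c_0n}$-hitting.

**Lemma 1.** *There is $c_1>0$ such that, for all large $n$ divisible by 4, the following sets are $2^{-c_1n}$-hitting.*

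*(a) Among binary vectors with $n/2$ ones, the set $\{\alpha^T\beta=n/4+l\}$, for $l\in\{0,1\}$. This set also contains at least a fraction $1/n$ of each row and column.*

*(b) For any $b$, among strings $(u_i,\alpha_i)_{i\le n}$ and $(v_i,\beta_i)_{i\le n}$ over $\{0,1\}^b\times\{0,1\}$, the set $\{\sum_i\mathbf 1[u_i=v_i]\alpha_i\beta_i=n/4\}$.*

*Proof.* (a) The middle layer has density at least $1/(n+1)$ in the cube, so the Frankl–Rödl theorem applies. The stated fraction is a central hypergeometric probability, of order $n^{-1/2}$.

(b) Take two sets of density greater than $\eta=2^{-c_1n}$. By Eq. (2), the strings $u$ over which the first set has density greater than $\eta/2$ themselves have density greater than $\eta/2$. The same holds for $v$ and the second set.

By the bounded differences inequality [17], two such strings differ in at most $\sqrt{2n\ln(2/\eta)}\le n/4$ positions, if $c_1$ is small. Let $I$ be the set of positions where they agree. Fix the bits $\alpha_i,\beta_i$ outside $I$ so that both densities remain above $\eta/2$. Since $|I|/4\le n/4\le|I|/3$, the Frankl–Rödl theorem applies on $I$. ∎

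Say that a polynomial has *positive order* $D$ if it is a non-negative combination of the polynomials $w^i(1-w)^{D-i}$. Positive orders add under multiplication and can always be increased. The coefficients in this basis are integer combinations of the ordinary coefficients.

**Lemma 2.** *Let $d\ge2$ be even, and fix $\theta\in(0,1)$. Define*

$$F(w)=[(1-w)(1-4w)]^d,\qquad G(w)=(1-F(w))/w.$$

*Then $0\le F\le1$ on $[0,1]$, and $G$, $16^d-G$, and $F+\theta^d$ have positive order $O_\theta(d^3)$.*

*Proof.* The polynomial $f=(1-w)(1-4w)$ maps $[0,1]$ onto $[-9/16,1]$. Both $F+\theta^d$ and $G=(5-4w)(1+f+\dots+f^{d-1})$ are positive on $[0,1]$.

At each of their complex roots, apart from the root $5/4$ of $G$, the value of $f$ is at distance at least $c\theta/d$ from $[-9/16,1]$. Since $f$ is Lipschitz near $[0,1]$, all the roots are at distance at least $c\theta/d$ from $[0,1]$.

Factor both polynomials over the reals. A linear factor that is positive on $[0,1]$ has positive order one. In a quadratic factor $(w-a)^2+b^2$, the coefficient of $\binom Diw^i(1-w)^{D-i}$ is

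$$(i/D-a)^2+b^2-\frac{(i/D)(1-i/D)}{D-1}.$$

This is non-negative for all $i$ once $D\ge Cd^2/\theta^2$, and there are at most $2d$ factors.

Finally, the absolute values of the coefficients of $G$ sum to at most $10^d$. Thus $16^d-G$ is a non-negative combination of polynomials $w^i$ and $1-w^i$ with $i<2d$, all of which have positive order $2d$. ∎

### 3.2 The Pieces

Let $\Omega$ be a finite set with uniform weights of total one. A *matching of level $\lambda$* is a matrix on $\Omega\times\Omega$ of the form

$$\omega\,\mathbf 1_{\mathcal C}(s)\,\mathbf 1_{\mathcal D}(t)\,\mathbf 1[\varphi(s)=\psi(t)]. \tag{3}$$

Here the labels $\varphi,\psi:\Omega\to\{0,1\}^l$ are uniformly distributed, and their length $l\le\lambda$ is called the *depth*. The coefficient $\omega$ is a multiple of $8^{-\lambda}$ with $0<\omega\le4^{l-\lambda}$. Such a matching has mass at most $2^{-\lambda}$.

**Proposition 2.** *There is $\lambda_0$ such that, for every $\bar\lambda$, some constant matrix with value at most one is the sum of a matrix $P\ge0$ and finitely many matchings, with the following properties.*

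1. *At least half of the entries of $P$ equal $1/2$.*
2. *For every $\lambda$, at most $2^{\lambda^{0.8}}$ matchings have level at most $\lambda$.*
3. *Let $S_\lambda$ be the sum of $P$ and the matchings of level at least $\lambda$. For $\lambda_0\le\lambda\le\bar\lambda$, every factor below $S_\lambda$ has mass at most $2^{-2\lambda+\lambda^{0.8}}$.*

*Proof.* Let $b_1$ be a large power of four, and put

$$b_{e+1}=b_e^4,\quad n_e=b_{e+1}^2,\quad d_e=(\log b_e)^2,\quad \zeta_e=2^{-10d_e},\quad \lambda_e=3d_e\qquad(e\ge1).$$

Choose $\bar e$ with $b_{\bar e}\ge\bar\lambda$. For each *epoch* $e\le\bar e$, a row carries a string $(u_i,\alpha_i)_{i\le n_e}$ as in Lemma 1(b), with $b=b_e$. A column carries a string $(v_i,\beta_i)_{i\le n_e}$. The set $\Omega$ is the product over all epochs.

Define the matrix $w_e=n_e^{-1}\sum_i\mathbf 1[u_i=v_i]\alpha_i\beta_i$. Let $F_e,G_e$ be the polynomials of Lemma 2 with $d=d_e$, evaluated at $w_e$. Put $P_e=F_1\cdots F_e$ and $P_0=1$. Since $16^{d_e}\zeta_e=4^{-\lambda_e}$,

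$$1+\sum_e4^{-\lambda_e}=P_{\bar e}+\sum_e\Big[4^{-\lambda_e}(1-w_e)+\zeta_ew_e(16^{d_e}-G_e)+(P_{e-1}+\zeta_e)w_eG_e\Big]. \tag{4}$$

Indeed, the bracket equals $4^{-\lambda_e}+P_{e-1}-P_e$.

We divide Eq. (4) by two and take $P=P_{\bar e}/2$. All the $w_e$ vanish outside a fraction $\sum_en_e2^{-b_e}\le1/2$ of the entries, which gives property 1.

*Expansion into matchings.* A position $i$ of epoch $e$ divides the entries into $b_e+3$ cases:

- $u_i$ and $v_i$ first differ at bit $l$, for $l=1,\dots,b_e$;
- $u_i=v_i$, with $\alpha_i=0$, or $(\alpha_i,\beta_i)=(1,0)$, or $(\alpha_i,\beta_i)=(1,1)$.

The indicator of each case has the form of Eq. (3). In the first group, the labels are the first $l$ bits, with the last bit flipped on the column side. In the second group, the depth is $b_e$.

The matrix $w_e$ is the average over $i$ of the last indicator, and $1-w_e$ is the average of the sum of the others. A nonzero product of indicators reduces to one with distinct positions. It again has the form of Eq. (3), with concatenated labels.

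The first term of the bracket thus gives $n_e(b_e+2)=2^{O(\sqrt{\lambda_e})}$ matchings. One of depth $l$ is assigned the level $\max(l,\lambda_e)$. Its coefficient $4^{-\lambda_e}/(2n_e)$ meets the requirements of Eq. (3).

By Lemma 2, $w_eG_e$ and $w_e(16^{d_e}-G_e)$ are non-negative combinations of $2^{O(\log^7b_e)}$ products of indicators. Because of the factor $w_e$, their depths are at least $b_e$. They are also less than $b_e^{3/2}$.

It remains to expand $P_{e-1}+\zeta_e$, which is constant if $e=1$. For $e\ge2$, write

$$P_{e-1}+\zeta_e=P_{e-2}(F_{e-1}+\zeta_e)+\zeta_e(1-P_{e-2}).$$

Lemma 2 applies to $F_{e-1}+\zeta_e$, because $\zeta_e=(2^{-160})^{d_{e-1}}$. It yields a non-negative combination of $2^{O(b_{e-1}^{3/2})}$ rectangles. The matrix $P_{e-2}$ depends on only $O(b_{e-1}^{9/4})$ bits of the row and column. Hence $P_{e-1}+\zeta_e$ is a non-negative combination of at most $2^{b_{e-1}^3}=2^{b_e^{3/4}}$ rectangles.

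The last two terms of the bracket therefore give $2^{O(b_e^{3/4})}$ matchings, whose level we define to be their depth. Their coefficients have $(\log b_e)^{O(1)}$ binary digits. The coefficient of a nonzero term is at most one, since the term is below the constant matrix. Summing the counts over the epochs gives property 2 when $b_1$ is large.

*Proof of property 3.* For large $\lambda\le\bar\lambda$, choose $e$ with $b_e^{3/2}\le\lambda<b_{e+1}^{3/2}$. No matching of an epoch up to $e$ occurs in $S_\lambda$.

At an entry with $w_e=1/4$, we have $P=0$, and the bracket of each epoch $e'>e$ equals $4^{-\lambda_{e'}}$. The epochs with $\lambda_{e'}\ge\lambda$ thus contribute at most $4^{-\lambda}$ to $S_\lambda$ there.

The other matchings in $S_\lambda$ have depth at least $\lambda$. Their supports are covered by $T=2^{O(\sqrt\lambda)}$ sets $\{\varphi=\psi\}$, whose labels are uniform, have at least $\lambda-1$ bits, and depend only on epochs after $e$:

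- For epoch $e+1$, use its own $2^{O(\log^7\lambda)}$ pairs of labels.
- For $e'\ge e+2$, we have $b_{e'}>\lambda$. Use the first $\lambda-1$ bits of $u_i$ and $v_i$, for each of the $n_{e'}\le2^{8\sqrt\lambda}$ positions. Fewer than $\lambda$ epochs are involved.

Suppose that $S_\lambda>4^{-\lambda}$ on a rectangle $\mathcal C\times\mathcal D$. Apply Eq. (2) to the variables of epoch $e$, with $\eta=2^{-c_1n_e}\le2^{-c_1\lambda^{4/3}}$. This gives sets $\mathcal C',\mathcal D'$ of values of the other variables.

By Lemma 1(b), each pair in $\mathcal C'\times\mathcal D'$ extends to an entry of the rectangle with $w_e=1/4$. It must therefore lie in one of the $T$ covering sets. These cover at most a fraction $T2^{1-\lambda}$ of any row or column. Thus $\mathcal C'\times\mathcal D'$ has density at most $T^24^{1-\lambda}$, and $\mathcal C\times\mathcal D$ has density at most $T^24^{1-\lambda}+3\eta$.

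Now let $xy^T\le S_\lambda$, scaled so that $x,y\le1$. Group the entries of $x$ and $y$ by powers of two. The entries of $xy^T$ exceeding $4^{1-\lambda}$ are covered by $O(\lambda^2)$ rectangles on which $xy^T>4^{-\lambda}$. Its mass is therefore at most $4^{-\lambda}2^{O(\sqrt\lambda)}$. ∎

## 4 Programs

### 4.1 Definitions

A *program* has weighted *control* rows and columns, and acts on a set of *payload* rows and columns. It occupies three blocks of a matrix,

$$\begin{pmatrix}K&Y\\X&*\end{pmatrix}.$$

The control block $K$ is a sum of nonzero factors with disjoint supports, called *pivots*. The non-negative blocks $X$ and $Y$ are the *stores*.

Pivots are executed in nonincreasing order of mass, with ties broken arbitrarily. To execute a pivot $x^*y^{*T}$ with support $A\times B$, extend it to the payload by

$$x^*(s)=\min_{t\in B}\frac{X(s,t)}{y^*(t)},\qquad y^*(t)=\min_{s\in A}\frac{Y(s,t)}{x^*(s)}, \tag{5}$$

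and subtract the extended factor. The part subtracted from the payload block is its *output*.

Each program has a *scale* $\ell$ and a *height* $\pi\le1$. A quantity is *mild* if it is within a factor $2^{o(\ell)}$ of one, and *negligible* if it is at most $2^{-c\ell}$. All such estimates are uniform over the programs we construct.

A program is *robust* if the following conditions hold throughout its execution, for some mild $\gamma\in(0,1)$. Here $\nu$ is the largest mass of a remaining pivot.

- **(R1)** Every factor below the current $K$ with mass at least $(1-\gamma)\nu$ is below a single pivot of mass $\nu$.
- **(R2)** For a pivot of mass $\nu$, each minimum in Eq. (5) is attained on a set carrying at least a fraction $\gamma$ of the pivot's mass.
- **(R3)** The entries of $K,X,Y$ are at most $2^{-c\ell}\pi$. Every factor below a store has mass at most $2^{-c\ell}\pi\nu$. Moreover, $\pi\nu\ge2^{-C\ell}$.
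- **(R4)** After the last pivot, both stores are zero.

A vector is *$L$-dyadic* if its entries are multiples of $2^{-L}$ in $[0,1]$. A matrix has *cost* at most $L$ if it is a sum of at most $L$ terms $\pm fg^T$ with $L$-dyadic $f,g$. Costs add under sums and grow polynomially under a bounded number of entrywise products.

A *product form of length $h$* for the initial control block is an identity

$$K=K_0\chi_1\cdots\chi_h,$$

where the $\chi_i$ are binary matrices and $0\le K_0\le\max K$.

Programs are grouped into *stages* $j$, with parameters

$$\Lambda_j=16^j,\qquad L_j=2^{\lceil\Lambda_j^{0.9}\rceil},\qquad \pi_j=2^{-\lceil\Lambda_j^{0.95}\rceil}.$$

From now on, $j$ is sufficiently large. In particular, $\pi_{j+1}\le\pi_j^6$. The control rows of a program of stage $j$ will have total weight at most $L_j^{-2}$, and so will its control columns.

### 4.2 Removing a Matching

The pivots of the next program are heavier than the bound in Proposition 2, because $23/12<2$.

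**Lemma 3.** *For each matching of level $\lambda\in[\Lambda_j,\Lambda_{j+1})$ there is a robust program of stage $j$, called its* cutter, *with $\ell=\lambda$ and $\pi=\pi_{j+1}$, such that*

1. *the payload is $\Omega\times\Omega$, and the outputs sum to the matching;*
2. *every pivot has mass at least $2^{-23\lambda/12-o(\lambda)}$;*
3. *there is a product form of length $O(\sqrt\lambda)$, and initially $K_0/\pi$, the $\chi_i$, $X/\pi$, and $Y/\pi$ have cost $2^{O(\sqrt\lambda)}$.*

*Proof.* Put

$$q=2^{4\lceil\sqrt\lambda\rceil},\quad n=\lceil\lambda/(6\log q)\rceil,\quad Q=q^n,\quad\sigma=Q^{-3/4},\quad\rho=L_j^{-3}.$$

Then $q$, $2^n$, $\rho$, $\pi$, and $Q^6/2^\lambda$ are mild.

*Geometry.* In the affine plane over the field with $q^2$ elements, take the $q^3$ lines whose slopes lie in a fixed set of size $q$. For a nonempty set $S$ of these lines, $|S|\cdot|\bigcap S|$ equals $q^2$ if $|S|=1$ and is at most $q$ otherwise.

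Let $\Sigma$ be the set of all $q^7$ pairs consisting of such a line and a point of the plane. A *digit* is a pair $d=(u,v)$ of lines, so there are $q^6$ digits. Define the subsets $A_d=\{v\}\times u$ and $B_d=\{u\}\times v$ of $\Sigma$.

For a word $\mathbf d$ of $i\le n$ digits, let $A_{\mathbf d},B_{\mathbf d}\subseteq\Sigma^{n+1}$ be the corresponding products on the first $i$ coordinates, with the other coordinates free. They have two properties.

- **(G1)** For a nonempty set $S$ of words of length $i$, we have $|S|\operatorname{dens}\bigcap_{\mathbf d\in S}B_{\mathbf d}\le q^{-5i}$. If $|S|\ge2$, the bound improves by a factor $q$. The same holds for the $A_{\mathbf d}$.
- **(G2)** For words of length $n$, the rectangles $A_{\mathbf d}\times B_{\mathbf d}$ are disjoint. A rectangle contained in their union, but not in one of them, has density at most $Q^{-10}/q$.

By projection, it suffices to check one coordinate, where (G1) is the bound on lines. For (G2), the entry $((v,a),(u,b))$ is in the union exactly when $a\in u$ and $b\in v$. If the rows and columns of a rectangle use the sets of lines $S$ and $S'$, its size is at most $|S|\,|\bigcap S'|\,|S'|\,|\bigcap S|$. The same bound applies.

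Write the matching as $f(s)g(t)\mathbf 1[\varphi(s)=\psi(t)]$, with $f=2^{l-\lambda}\mathbf 1_{\mathcal C}$ and $g=\omega2^{\lambda-l}\mathbf 1_{\mathcal D}$. Pad the labels with zeros and read them as words of $n$ digits. For each word $\mathbf d$ of length $i$,

$$\sum_{s:\ \varphi(s)\text{ starts with }\mathbf d}\mu(s)f(s)\le q^{6-6i}, \tag{6}$$

and likewise for $g$.

*Stores.* We describe the side of $X$. The side of $Y$ is its transpose, with $A,g,\psi$ in place of $B,f,\varphi$.

A *register* is a copy of $\Sigma^{n+1}$ among the control columns, with uniform weights of total $\rho$. There is one register of type $n+1$, and there are $2^{n-i}$ of type $i$ for $1\le i\le n$. For each $i\le n$, pair the registers of type $i$ bijectively with those of higher type.

Put $\Gamma_i(s,t)=\mathbf 1[t_i\in B_{\varphi_i(s)}]$ for $i\le n$, and $\Gamma_{n+1}=0$. The program runs in rounds. At the start of round $i$, the store will vanish on registers of type below $i$. On a register of type $i'\ge i$, it will equal

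$$\sigma f(s)\,\Gamma_1\cdots\Gamma_{i-1}(1-\Gamma_{i'}). \tag{7}$$

For $i=1$, this defines $X$.

*Pivots.* Consider a round $i\le n$ and a pair of registers of types $i<i'$. For each word $\mathbf d$ of length $i-1$ and each value of $(t_i,t_{i'})$, take the columns of $B_{\mathbf d}$ with that value.

A *cutting* pivot is constant on these columns in both registers. A *clearing* pivot is constant on these columns in the register of type $i$ only. Each such pivot has one private row, on which $Y$ vanishes.

Round $i$ has four classes of pivots: cutting and clearing for $X$, then cutting and clearing for $Y$. The private rows or columns of each class share the weight $\rho$ equally. Choose the constant entries so that the pivot masses in the four classes are

$$\rho^2Q^{-1/4}q^{-11(i-1)}\quad\text{times}\quad 1,\ q^{-2},\ q^{-4},\ q^{-6}.$$

The entries are then powers of two, equal to $Q^{-1/4}$ up to a mild factor.

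The last round has one class. Its pivots have the value $\sigma^2$ on $A_{\mathbf d}\times B_{\mathbf d}$, for $|\mathbf d|=n$, between the two registers of type $n+1$. Their mass is $\rho^2Q^{-23/2}$. The masses of consecutive classes decrease by a factor of at least $q^2$, and claim 2 follows.

*Execution.* Consider a cutting pivot for $\mathbf d$. If $\varphi(s)$ does not start with $\mathbf d$, then row $s$ vanishes on at least half of the pivot's columns, by (G1), and nothing is subtracted from it.

Otherwise, row $s$ is constant on the pivot's columns in each of the two registers. The smaller constant, $\sigma f(s)(1-\Gamma_i)(1-\Gamma_{i'})$, is subtracted.

After the whole class, the higher register satisfies Eq. (7) for round $i+1$. The lower register holds $\sigma f\Gamma_1\cdots\Gamma_{i-1}(1-\Gamma_i)\Gamma_{i'}$, which the clearing pivots remove exactly.

In the last round, row $s$ of the store is $\sigma f(s)\mathbf 1_{B_{\varphi(s)}}$. The pivot for $\mathbf d$ outputs $f(s)g(t)\mathbf 1[\varphi(s)=\psi(t)=\mathbf d]$, and these pivots empty the stores. This proves claim 1 and (R4), and gives (R2) with fraction $1/2$.

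*Condition (R3).* By Eqs. (6) and (7) and (G1), a factor below a store in round $i\le n+1$ has mass at most $\sigma q^{-11(i-1)}$, up to a mild factor. Its ratio to $\nu$ is at most $Q^{-1/4}$, again up to a mild factor. The other bounds follow from the chosen entries and masses.

*Condition (R1).* Each class lies in a submatrix of $K$ that contains no other pivot. By (G1) and (G2), a factor below this submatrix has at most the mass of one of its pivots. It has at most $1/q$ of that mass unless it is below a single pivot.

Let $Z\le K$ be a factor with mass at least $0.9\nu$. The lighter classes contribute at most $2q^{-2}\nu$. Thus $Z$ has mass at least $0.8\nu$ within one pivot $A\times B$ of the heaviest class, and its support contains more than half of both $A$ and $B$.

Every control row outside $A$ vanishes on at least half of $B$. For a cutting or clearing pivot of $X$, this follows from (G1) for rows of the same class, and every other row vanishes on one of the pivot's registers. For a pivot of $Y$, the set $B$ is a private column. In the last round, some coordinate of the row lies outside the corresponding $A_d$, and is therefore compatible with at most one point of $B_d$.

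The same argument applies to columns. Hence $Z$ is supported in $A\times B$, and (R1) holds with $\gamma=1/10$.

*Product form.* Let $K_0$ record the constant entry of the class and whether the registers are the correct ones. Let $\chi_i$ test coordinate $i$, for $i\le n+1$. For a private row or column, this test is membership in a set $A_d$, a set $B_d$, a singleton, or all of $\Sigma$. Between registers, it is membership in $\bigcup_dA_d\times B_d$.

These matrices and the initial stores have $2^{O(\sqrt\lambda)}$ distinct rows, with entries of $O(\lambda)$ binary digits. Claim 3 follows. ∎

### 4.3 Decoding a Matrix from Two Vectors

**Lemma 4.** *Let the payload rows and columns each have total weight at most two. Let $(f_i,g_i)$, $i\le3L_j$, be pairs of payload vectors with entries in $[0,1]$. Suppose that all are $L_j$-dyadic, except possibly one $f_i$ and one $g_i$. Then there is a robust program of stage $j$, called a* loader, *with $\pi=\pi_j$ and $\ell=\log(1/\pi)$, such that*

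1. *it has $O(L_j^2)$ control rows and columns and at least $L_j$ pivots, and its outputs sum to $\pi^6\sum_if_ig_i^T$;*
2. *there is a product form of length $O(\Lambda_j^{0.9})$ in which $K_0/\pi$ and the $\chi_i$ have cost $O(\Lambda_j)$;*
3. *initially $X=\pi^4(\mathbf 1a^T+\tau e^T)$, where $a\ge0$ has bounded half-integer entries, $e$ is a unit coordinate vector, and $0\le\tau\le1$. The store $Y^T$ has the same form.*

*Proof.* An $L_j$-dyadic number can be written as $\sum_{i=1}^{L_j}z_i2^{-i}+z_02^{-L_j}$ with bits $z_i$. For a payload row $s$, list the bits of all its dyadic values $f_i(s)$ as $b_1,\dots,b_n$. Let $\tau'$ be its exceptional value, or zero if there is none. Put

$$\tau(s)=\sum_{i=1}^n2b_i3^{-i}+3^{-n}\tau'.$$

*A circuit.* The first gate has the value $x_1=\min(1,\tau)$. Each later gate computes

$$x_i=\min\Big(1,\ a_i-\sum_{l<i}a_{il}x_l\Big),$$

with coefficients in $\{0,\tfrac12,\dots,3\}$ and a non-negative second argument. The four gates

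$$u=\min(1,\tfrac32-\tfrac32\tau),\qquad b_1=\min(1,2-2u),\qquad\bar\tau=1-\tau,\qquad3-3\bar\tau-2b_1$$

return the first bit and the remaining tail of $\tau$. Repeating them returns all the bits and $\tau'$.

Two gates compute the average of two values, through its complement. Horner's rule therefore recovers each dyadic value. Thus $O(L_j^2)$ gates compute all the values $1-f_i(s)$. Each gate has a bounded number of inputs and is used a bounded number of times.

*The program.* Give gate $i$ a *data column* and a *unit column*, and give each $f_i$ an *output column*. Define a vector $y_i$ on these columns, with entries

- $1$ on the data column of gate $i$;
- $a_{li}$ on the data column of each later gate $l$;
- $1$ on the output column of $f_l$, if gate $i$ supplies $1-f_l$;
- $W_i$ on the unit column of gate $i$.

Choose $W_i$ so that the entries of $y_i$ sum to a large fixed integer $W$. In units of $\pi^4$, the store initially holds $a_i$ on data column $i$ (or $\tau$ if $i=1$), $W_i$ on unit column $i$, and $1$ on each output column. Make the transposed construction for the $g_i$.

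Number the gates of both circuits consecutively. Let $n'=O(L_j^2)$ be a power of two exceeding their number. Gate $i$ has the pivot $\pi^2\theta_iy_i^T$ on a private row, or its transpose, where $\theta_i=3-i/n'$.

There are also *exit pivots*, each consisting of one entry $\pi^2$. Every data or unit column has one on a private row, and likewise in the transposed circuit. A further exit pivot joins the output row of $g_i$ to the output column of $f_i$. The stores vanish on all private rows and columns. Every control row and column has weight $L_j^{-5}$.

The gates are executed in order. By induction, gate $i$ subtracts $\pi^4x_i(s)y_i^T$ from row $s$ of the store. Indeed, its data and unit columns impose this value in Eq. (5). Its other columns allow it, since they remain non-negative after all their inputs are subtracted.

The exit pivots then empty the stores and output $\pi^6f_ig_i^T$. This proves claims 1 and 3, (R2), and (R4). Condition (R3) holds because the stores are $O(\pi^4)$ and $\nu/\pi^2$ is mild.

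*Condition (R1).* Every row and column of $K$ has $O(1)$ nonzero entries. These are at most $9\pi^2$, except for the entries $\pi^2\theta_iW_i$. While a gate remains, a factor with mass at least $\nu/2$ must contain one of these large entries, provided $W$ is large.

By symmetry, suppose that this entry belongs to gate $i$ of the first circuit. The factor can then use only the row of that gate and the exit row of its unit column. If it uses both, it has a single column, whose entries sum to at most

$$\pi^2(\theta_iW_i+1)\le\pi^2(\theta_iW-1).$$

Otherwise, it is below pivot $i$. Thus (R1) holds with $\gamma=1/(4Wn')$. Once the gates are finished, (R1) holds because the exit pivots lie in distinct rows and columns.

*Product form.* Color the rows of $K$ with $O(1)$ colors so that rows sharing a nonzero column have different colors. For an entry $(s,t)$, let $s'$ be the unique row of the color of $s$ that is nonzero in column $t$.

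Put $K_0(s,t)=K(s',t)$, and let $\chi_i(s,t)$ test whether the $i$th binary digits of the row numbers $s$ and $s'$ agree. If $s'$ does not exist, set all these entries to zero. This is a product form of length $O(\log L_j)$. Each of its matrices has $O(1)$ distinct rows, which proves claim 2. ∎

### 4.4 Compressing the Control Block

The cost of $K$ can be much larger than the costs in its product form. We now add to $K$ a matrix that lowers the cost and dominates only very small factors.

For a program of stage $j$ with a product form of length $h$, put $N=4\Lambda_j^2$. Split each control row $s$ evenly into rows $(s,\alpha_0,\dots,\alpha_h)$, where each $\alpha_i\in\{0,1\}^N$ has $N/2$ ones. Split the control columns in the same way, using vectors $\beta_i$. The stores and pivots are copied to the new rows and columns.

With $\xi_i=\alpha_i^T\beta_i-N/4$, define the *padded block*

$$\widetilde K=\pi\xi_0^2+K_0\Big(1-\sum_{i=1}^h(1-\chi_i)\xi_i\Big)^2. \tag{8}$$

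**Lemma 5.** *For a cutter or a loader, $\widetilde K\le\sqrt\pi$, and $\widetilde K/\pi$ has cost $2^{O(\sqrt{\Lambda_j})}$. Moreover, $\widetilde K=K+H$, where*

1. *$H\ge\pi\xi_0^2$, with equality wherever $K>0$;*
2. *within each original entry, the zeros of $H$ form an $\eta$-hitting set, with $\eta\le2^{-c\ell^2}$, and contain at least a mild fraction of each row and column.*

*Proof.* Each $\xi_i$ has cost $O(N)$ and absolute value at most $N$. Equation (8) has bounded degree, which gives the bounds on size and cost.

If all the $\chi_i$ equal one, then $H=\pi\xi_0^2$, which vanishes when all the $\xi_i$ are zero. Otherwise $K=0$. Choose $i$ with $\chi_i=0$; then $H$ vanishes when $\xi_i=1$ and all the other $\xi$'s are zero.

By Lemma 1(a), these sets are $(h+1)2^{-c_1N}$-hitting and contain a fraction $N^{-h-1}$ of each row and column. The claims follow from $\Lambda_j^{0.95}\le\ell\le16\Lambda_j$ and $h=O(\Lambda_j^{0.9})$. ∎

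## 5 Construction and Analysis of the Image

### 5.1 Assembly

Fix a large stage $j_0$ and a last stage $j_1>j_0$ with $L_{j_1}>k$. No estimate below depends on $j_1$. Apply Proposition 2 with $\bar\lambda=\Lambda_{j_1+1}$, and let $\Omega\times\Omega$ be the main block.

Stage $j\in[j_0,j_1]$ has one loader, and one cutter for each matching with level in $[\Lambda_j,\Lambda_{j+1})$. All these programs are padded, and they have disjoint control rows and columns. There are at most $L_j$ programs in stage $j$. Thus all rows together have weight at most two, and so do all columns.

The payload of loader $j$ consists of the main rows and columns, those of the cutters of stages at least $j$, and those of the later loaders. Let $o$ denote the indicator of its non-main rows or columns. Then

$$E_j=\mathbf 1o^T+o(\mathbf 1-o)^T$$

is the indicator of the payload entries outside the main block. Using the blocks of loader $j$, put

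$$M_j=\begin{pmatrix}\widetilde K&Y\\X&\pi_j^6L_jE_j\end{pmatrix}. \tag{9}$$

We define the loaders backward, starting from $M_{j_1+1}=0$ on the main block. Let $T_j$ be the matrix on the payload of loader $j$ that contains $M_{j+1}$ and the padded blocks and stores of the cutters of stage $j$. All its other entries are zero.

We claim that $T_j/\pi_j^6$ is a sum of $L_j$ terms $\pm fg^T$, each with $f$ zero on the main rows or $g$ zero on the main columns. There are at most $2^{(16\Lambda_j)^{0.8}}$ cutters. They and the next loader have height $\pi_{j+1}\le\pi_j^6$. By Lemmas 3–5, each contributes $2^{O(\sqrt{\Lambda_j})}$ terms, and $E_{j+1}$ contributes two. The total is below $L_j$, and we add zero terms to reach it.

All the vectors in these terms are $L_j$-dyadic, except for the vector $\tau$ in each store of the next loader. Each of those two is paired with a dyadic vector that vanishes on $\Omega$.

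If $g$ vanishes on the main columns, then

$$E_j-fg^T=(\mathbf 1-f)g^T+\mathbf 1(o-g)^T+o(\mathbf 1-o)^T.$$

The matrix $E_j+fg^T$ is also a sum of three factors, and the transposed case is the same. Therefore $L_jE_j-T_j/\pi_j^6$ is a sum of $3L_j$ factors that satisfy the assumptions of Lemma 4.

We take the resulting program as loader $j$. Its outputs vanish on the main block and turn $\pi_j^6L_jE_j$ into exactly $T_j$.

Finally, let $\widehat M$ be $M_{j_0}$ with $S_{\Lambda_{j_0}}$ placed in the main block.

### 5.2 NMU Executes the Programs

Initially, only loader $j_0$ is *started*. When loader $j$ finishes, the cutters of stage $j$ and loader $j+1$ start. A started program is *running* until its last pivot has been executed.

Call a residual *regular* if it is obtained from $\widehat M$ by steps of two kinds:

1. executing a heaviest remaining pivot of some running program;
2. subtracting a feasible factor within the padded block of a finished program.

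Steps of the first kind are feasible. All outputs are non-negative, and even after all of them the main block is at least $P$ and the rest of the payload of loader $j$ is $T_j\ge0$.

By the definition of $T_j$ and by (R4), the rows of a started program vanish outside its own columns and its payload columns. The transposed statement also holds, and the entries between two different started programs are zero. In particular, the block of a finished program is a direct summand, so steps of the second kind affect nothing else.

During the first $k$ steps, some loader $j$ is running. For a running program $\Pi$, put

$$\delta_\Pi=\kappa\nu,\qquad\kappa=\big(2\pi\,\mathbb E\xi_0^2\big)^{p-1}\in[\pi,1].$$

By symmetry, the mean of $\xi_0^2$ is the same along every row and column. By Lemma 5, executing a heaviest pivot of $\Pi$ has gain at least $\delta_\Pi$. Let $\delta$ be the largest of the numbers $\delta_\Pi$. By (R3), it tends to zero as $j_0$ grows.

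**Lemma 6.** *Let $R$ be a regular residual with a running loader. The entries outside the padded blocks of started programs contribute at most $\delta^{1+c}$ to the gain of any factor below $R$.*

*Proof.* It suffices to bound the mass on three kinds of entries.

*Stores.* By (R3), a running program contributes at most $2^{-c\ell}\delta$, and its scale satisfies $\ell\ge c\log(1/\delta)$. There is one running loader, and there are at most $2^{\ell^{0.8}}$ cutters of scale $\ell$. The sum is at most $\delta^{1+c}$.

*The payload of loader $j$ outside the main block.* Its total mass is at most $4\pi_j^6L_j\le\pi_j^5$, whereas $\delta\ge\pi_j^4$.

*The main block.* Let $\lambda$ be the lowest level of an unfinished cutter, or $\bar\lambda$ if there is none. The main block is below $S_\lambda$. If such a cutter is running, Lemma 3 gives $\delta\ge2^{-23\lambda/12-o(\lambda)}$. Otherwise $\lambda\ge\Lambda_j$, and $\delta\ge\pi_j^4\ge2^{-\lambda}$. In both cases, Proposition 2 bounds the mass by $\delta^{1+c}$. ∎

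**Lemma 7.** *If $R$ is a regular residual with a running loader, then every optimal step of NMU produces a regular residual.*

*Proof.* Let $Z=xy^T$ be optimal. If it meets the block of a finished program, it is contained in that block, and we are done.

Otherwise, $\operatorname{gain}(Z)\ge\delta$ and Lemma 6 show that $Z$ meets the padded block of a running program $\Pi$. It meets only one such block, because the entries between programs are zero. On this block $R=K+H$, where $K$ is the sum of the remaining pivots. We use the scale and parameters of $\Pi$ from now on.

*Step 1: locating a pivot.* For each original control row $s$, let $x^\circ(s)$ be the largest number such that $x\ge x^\circ(s)$ on more than a fraction $\eta$ of the copies of $s$. Define $y^\circ$ similarly. By Lemma 5, the corresponding sets of copies meet at a zero of $H$. Hence

$$Z^\circ=x^\circ y^{\circ T}\le K.$$

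Call a control row of $\Pi$ *ordinary* if $x\le x^\circ$ there, and do the same for columns. At most a fraction $\eta$ of the copies of any row or column are not ordinary. By Lemma 6, the gain of $Z$ outside the rectangle of ordinary rows and columns is at most

$$\Delta=4\eta+\delta^{1+c}. \tag{10}$$

Inside this rectangle, $Z\le Z^\circ$. Since $H=\pi\xi_0^2$ on the support of $Z^\circ$ and $K\le2^{-c\ell}\pi$,

$$\delta\le\operatorname{gain}(Z)\le(1+2^{-c\ell})\,\kappa\operatorname{mass}(Z^\circ)+\Delta.$$

By (R1), $\operatorname{mass}(Z^\circ)\le\nu$. Also $\eta\le\delta_\Pi^2$, by (R3) and Lemma 5. It follows that $\delta_\Pi\ge\delta/2$, and then that $\Delta/\delta_\Pi$ is negligible.

Since $\gamma$ is mild, we obtain $\operatorname{mass}(Z^\circ)\ge(1-\gamma)\nu$. Thus $Z^\circ$ is below a heaviest pivot, with support $A\times B$.

Let $Z^*=x^*y^{*T}$ be the feasible factor that executes this pivot. Rescale $x$ and $y$ so that $x^\circ\le x^*$ and $y^\circ\le y^*$. Then $x\le x^*$ on ordinary rows and $y\le y^*$ on ordinary columns.

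*Step 2: tight entries.* There is a mild $\gamma'>0$ with the following property. In every row of $R$, the equality $R=Z^*$ holds on copies of columns of $B$ that carry at least a fraction $\gamma'$ of the pivot's mass.

For payload rows, this is (R2). Rows that are neither payload nor control rows of $\Pi$ vanish on $B$. For a copy of a row of $A$, use the zeros of $H$.

An original control row outside $A$ vanishes in $K$ on at least a fraction $\gamma$ of $B$, measured by pivot mass. Otherwise, we could restrict the pivot to the columns where this row is positive and extend it slightly to this row, contradicting (R1). For the copies of such a row, use the zeros of $H$ within these zero entries of $K$.

The transposed property holds for every column.

*Step 3: exact agreement.* Let $\varrho$ be the largest of all the ratios $x(s)/x^*(s)$ and $y(t)/y^*(t)$, with $0/0=0$ and infinite values allowed. If $\varrho\le1$, then $Z\le Z^*$, and optimality gives $Z=Z^*$.

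Suppose that $\varrho>1$, and put $\vartheta=1-1/\varrho\in(0,1]$. By symmetry, assume that a row attains $\varrho$. Feasibility forces $y\le(1-\vartheta)y^*$ on the tight columns of that row from Step 2.

On these columns and the ordinary copies of $A$, we have $Z\le(1-\vartheta)Z^*$ and $R-Z^*=\pi\xi_0^2$. Each such entry loses at least $\vartheta Z^*(2\pi\xi_0^2)^{p-1}$ in gain, compared with $Z^*$. The total loss is at least

$$\vartheta(\gamma'\delta_\Pi-2\eta).$$

On the other hand, $Z^*\ge(1-2\vartheta)Z$ everywhere. By concavity, the gain of $Z$ at an entry exceeds that of $Z^*$ by at most $2\vartheta$ times the former. An excess can occur only outside the ordinary rectangle, so the total excess is at most $2\vartheta\Delta$.

Since $\gamma'$ is mild and $\Delta/\delta_\Pi$ is negligible, the loss exceeds the excess. This contradicts optimality. Hence $Z=Z^*$. ∎

### 5.3 Proof of Theorem 1

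*The residual.* The last loader has more than $k$ pivots. By Lemma 7, the first $k$ residuals of every run on $\widehat M$ are therefore regular. Their main blocks are at least $P$, so $\|R_k\|_p^p\ge\|P\|_p^p\ge1/8$.

Outside the main block, the entries of $\widehat M$ are at most $\sqrt{\pi_{j_0}}$. Consequently,

$$\|\widehat M\|_p^p-\|P\|_p^p\le8\sqrt{\pi_{j_0}}+2\sum_{\lambda\ge\Lambda_{j_0}}2^{\lambda^{0.8}-\lambda}.$$

Choose $j_0$, depending only on $\varepsilon$, so that $\|P\|_p>(1-\varepsilon)\|\widehat M\|_p$ for both values of $p$.

*The materials.* By Lemma 4 and Eq. (9), row $s$ of $\widehat M$ is $v_s+\tau(s)z$. Here $v_s\ge0$, the vector $z$ is $\pi_{j_0}^4$ times the indicator of the copies of the first data column, and we put $\tau=0$ on the loader's own rows.

The number of different vectors $v_s$ is bounded in terms of $j_0$ alone:

- The padded loader $j_0$ has boundedly many rows.
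- All its non-main payload rows have the same $v_s$.
- For a main row, $v_s$ is determined by $\mathbf 1_{\mathcal C}(s)$ and $\varphi(s)$ in the boundedly many matchings of level below $\Lambda_{j_0}$.

Let $r$ be twice this bound. Take the vectors $v_s$ and $v_s+z/\varepsilon$ as the materials, adding unused ones to reach $r$. Row $s$ then has the two abundances $1-\varepsilon\tau(s)$ and $\varepsilon\tau(s)$.

*Pure pixels and full rank.* Split columns into copies, if necessary, so that there are at least $r$. Append one pure pixel for each material, with a small rational weight. Perturb the signatures slightly so that $V$ is positive and has rank $r$.

The bound on $R_k$ survives if these changes are small enough. Otherwise, take changes tending to zero, each with a run violating the bound for the same $p$. Pass to a subsequence along which the first $k$ factors converge.

On the original rows, the limiting factors are feasible. They are also optimal. Indeed, if $Z$ is a factor below a limiting residual and $0<\vartheta<1$, then $(1-\vartheta)Z$, extended by zero, is feasible for all sufficiently close non-negative residuals. The limit is thus a run on $\widehat M$ with $\|R_k\|_p\le(1-\varepsilon)\|\widehat M\|_p$, a contradiction.

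Replicating rows and columns to remove the weights gives the required matrix $M$. ∎

## 6 Summary and Further Work

With one material per pixel, exact NMU converges at a geometric rate determined by the number of materials. We have shown that, once a pixel may contain a small amount of a second material, the number of steps needed to remove a fixed fraction of the norm is not bounded by any function of the number of materials. Pure pixels, the absence of noise, and the use of the ℓ1-norm do not restore such a bound.

The theorem concerns the exact recursion of Eq. (1). It does not cover the Lagrangian heuristics of Refs. 2 and 3, which can return infeasible factors and truncate the residual. Our value of $r$ is very large, and we do not control the condition number of $V$, so there is no conflict with the good results observed on real images.

Two questions remain open. One is the smallest number of materials for which convergence fails to be uniform in the size of the image. The other is whether a uniform rate holds when the signatures are well conditioned and each material has a fixed share of pure pixels.
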